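# On the long time behaviour of large circuits of stochastic Hodgkin-Huxley neurons with slow synapses: selection of a single rotating wave, and extinction of the rhythm beyond an exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Höpfner's circuit of $M$ blocks of $L$ stochastic Hodgkin-Huxley neurons, with excitation inside blocks and inhibition between them, at an arbitrary fixed level of noise. We assume that the two signals are at most $25$, that the larger one produces the larger firing rate, and that the transmission function saturates, with a threshold in the upper half of the range between these rates. Let the synaptic decay rate $\varepsilon$ tend to $0$, with $M$ fixed and $\varepsilon\log L\to\lambda>0$.

For small $\lambda$ and odd $M$, every initial configuration obeying bounds of order $1/\varepsilon$ organizes itself into exactly one rotating wave within time $L^{2+o(1)}$. At any later time the circuit is in this state with probability tending to one. The exponent $2$ is sharp: when all outputs start at zero, $M$ waves appear and are removed in pairs like annihilating Brownian particles. For large $\lambda$ the rhythm dies, and all but a vanishing fraction of the neurons are switched off.

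## 1 Introduction

Rigorous results on self-organized rhythms in stochastic systems are usually limit theorems for large systems. Cerf, Dai Pra, Formentin and Tovazzi [1] consider a dissipative Ising model on a ring of $N$ spins at inverse temperature $\beta$, with $\log N/\beta\to c\in[0,1)$. They start from equal spins and suitably prepared local fields. A droplet of opposite sign appears and invades the ring, the process repeats, and the magnetization oscillates.

Ditlevsen and Löcherbach [2] arrange large populations of Hawkes processes in a cycle, with mean field interaction between successive populations. Under negative feedback and an instability condition, the limit equation has a stable periodic orbit. For the associated diffusion approximation, Löcherbach [13] proves that the invariant measure concentrates near the stable orbits. Here larger populations make the rhythm more reliable.

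Höpfner [9] constructs a circuit of stochastic Hodgkin-Huxley neurons in which each neuron listens only to its predecessor. The circuit has $M$ blocks of $L$ neurons, and the links between blocks are inhibitory. For odd $M$, his simulations show one wave of activity travelling around the ring. He leaves open whether this rhythm persists and restores itself after random disturbances. The ergodic theory of a single neuron is due to Höpfner, Löcherbach and Thieullen [10, 11].

We answer this question for long blocks and slowly decaying synapses. The answer depends on how the size compares with the decay rate $\varepsilon$, which is called $c_1$ in [9]. Let $\varepsilon\to0$ and $\varepsilon\log L\to\lambda>0$.

- If $\lambda<\lambda_1$ and $M$ is odd, the circuit reaches a state with exactly one wave within time $L^{2+o(1)}$. This holds from all initial configurations of size $O(1/\varepsilon)$ in the sense of Section 3, and uniformly at all later times. The phase of the wave is asymptotically Brownian. For even $M$, no wave survives (Theorem 3.4).
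- In the same regime, starting from zero outputs, the rescaled time of self-organization converges in law to an annihilation time of Brownian particles (Theorem 3.5).
- If $\lambda>\lambda_2$, almost all neurons are switched off, whatever the parity of $M$. A corresponding bound holds for fixed small $\varepsilon$ and $L\to\infty$ (Theorem 3.6). In contrast with mean field models, large blocks destroy the rhythm.

Thus the synaptic time constant needed to sustain the rhythm is of order $\log L$.

We assume that the signals satisfy $\vartheta_1<\vartheta_2\le25$ and that $\vartheta_2$ gives the larger stationary firing rate. The threshold lies above the midpoint of the two rates. The transmission function is constant outside a bounded interval, whereas it is strictly increasing in [9]. We need no assumption on the deterministic phase portrait, and the noise need not be small. We do not prove $\lambda_1=\lambda_2$, and our asymptotic results do not cover the simulated values $L=4$, $\varepsilon=0.02$.

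The first ingredient is averaging. A neuron with a slow synapse acts as a linear filter followed by a threshold, an idea going back to Ermentrout [3]. Rings of such elements were studied by Glass and Pasternack [5]. Averaging alone does not select one wave, since the averaged ring preserves the symmetry between blocks.

The second ingredient is an instability lemma. Noise resolves every marginal pattern into clean fronts, at an arbitrarily small exponential cost. This is what allows general initial conditions.

The third ingredient is a regeneration structure under which fronts become independent Markov random walks. Kinematic models of fronts in noisy rings of sigmoidal units are due to Horikawa and Kitajima [12]. The picture of annihilating Brownian fronts is familiar from asymptotic studies of the stochastic Allen-Cahn equation [4]. Our proof of extinction is an eroder argument in the spirit of Toom [14].

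Section 2 treats one neuron, with proofs postponed to the appendix, Section 8. Section 3 defines the circuit and states the theorems. Sections 4, 5 and 6 develop the three ingredients, and Section 7 proves extinction.

## 2 Stochastic Hodgkin-Huxley with time-dependent signal

Fix $\tau,\sigma,\delta_0>0$ and real numbers $\vartheta_1<\vartheta_2\le25$. An *input* is a function $a$ with values in $[0,1]$. It defines the signal $A=\vartheta_1+(\vartheta_2-\vartheta_1)a$ in
$$
\begin{aligned}
dV&=A\,dt+dX-F(V,n,m,h)\,dt,\qquad dX=-\tau X\,dt+\sigma\,dW,\\
dj&=[\alpha_j(V)(1-j)-\beta_j(V)j]\,dt,\qquad j\in\{n,m,h\}.
\end{aligned}
$$
As in [9], $F=36n^4(v+12)+120m^3h(v-120)+0.3(v-10.6)$ and
$$
\begin{aligned}
\alpha_n&=\frac{0.1-0.01v}{e^{1-0.1v}-1},&\alpha_m&=\frac{2.5-0.1v}{e^{2.5-0.1v}-1},&\alpha_h&=0.07e^{-v/20},\\
\beta_n&=0.125e^{-v/80},&\beta_m&=4e^{-v/18},&\beta_h&=\frac1{e^{3-0.1v}+1}.
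\end{aligned}
$$
Put $j_\infty=\alpha_j/(\alpha_j+\beta_j)$ and $F_\infty(v)=F(v,n_\infty(v),m_\infty(v),h_\infty(v))$.

A spike is registered when $m$ exceeds $h$. The detector then waits for time $\delta_0$, and is ready again as soon as $m<h$. Write $N_t$ for the number of spikes up to time $t$, so that $N_t\le1+t/\delta_0$.

The *state* $\xi$ consists of $(V,n,m,h,X)$ and the status of the detector. Put $Z=V-X$ and $|\xi|=1+|Z|+|X|$. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$ or $L$.

**Lemma 2.1.** *The following holds for all adapted inputs.*

*a) We have $|\xi_t|\le\Xi_t$, where $\Xi$ depends only on $\xi_0$ and $X$. The variables $\sup_{[t,t+1]}\Xi-Ce^{-ct}|\xi_0|$ have Gaussian upper tails, uniformly in $t$ and $\xi_0$.*

*b) Given $\zeta>0$, for all large $R$ and $T$ and all $l\ge1$,*
$$P\big(\#\{i<l:|\xi_{iT}|>R\}\ge\zeta l\big)\le|\xi_0|e^{-l}.$$

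**Lemma 2.2.** *There is a bounded set $O$ of states such that for every $R$ and all large $T$ there is $\alpha>0$ with the following properties, uniformly in deterministic inputs.*

*a) If $|\xi_0|\le R$, then $P(\xi_T\in O)\ge\alpha$.*

*b) If $\xi_0\in O$ and $T\le t\le2T$, then $P(N_t=0,\ \xi_t\in O)\ge\alpha$.*

*c) If $|\xi_0|\le R$, then $E\operatorname{Var}(N_{2T+1}\mid\xi_{2T+1})\ge\alpha$.*

*For each constant input there is also a probability law $\nu$ such that for $\xi_0\in O$:*

*d) the law of $\xi_1$ restricted to $\{N_1=0\}$ dominates $\alpha\nu$;*

*e) the law of the spike time restricted to $\{N_T=1,\ \xi_T\in O\}$ dominates $\alpha$ times Lebesgue measure on some interval of length $\alpha$.*

**Proposition 2.3.** *Under a constant signal $\vartheta\le25$, the law of $\xi_t$ is within $C|\xi_0|e^{-ct}$ of a unique invariant law in total variation. There is $r(\vartheta)>0$ with $|EN_t-r(\vartheta)t|\le C|\xi_0|$ for all $t$. Moreover $r(\vartheta)\to0$ as $\vartheta\to-\infty$.*

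## 3 Circuits of stochastic Hodgkin-Huxley neurons

**Modelization step 3.1 (Parameters).** We assume throughout that
$$r_1:=r(\vartheta_1)<r_2:=r(\vartheta_2).$$
Fix $\rho\in(\frac12,1)$. Fix also a continuous nondecreasing $\Psi:\mathbb R\to[0,1]$ which equals $0$ to the left and $1$ to the right of some bounded interval. Put
$$\eta=1-\rho,\qquad d_0=\log\frac1\rho<d_1=\log\frac1\eta,\qquad\bar d=\frac{d_0+d_1}2,\qquad\Delta=\frac{\min(d_0,\,d_1-d_0)}4 .$$

By Proposition 2.3, for any $\tau,\sigma,\delta_0,\vartheta_2$ the assumption holds if $\vartheta_1$ is negative enough. For the signals $4$ and $10$, the simulations in [9] indicate $r_1\approx10^{-4}$ and $r_2\approx0.07$. The transmission function proposed there corresponds to $\rho\approx0.57$.

**Modelization step 3.2 (The circuit).** Fix $M\ge2$. Take $ML$ neurons, counted modulo $ML$ and driven by independent Brownian motions. Neuron $i$ has *output* $U_i$ and *activity* $b_i$, given by
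$$dU_i=-\varepsilon U_i\,dt+dN^{(i)},\qquad b_i=\Psi(U_i-u),\qquad u=\frac{r_1+\rho(r_2-r_1)}\varepsilon .$$
Its input is $a_i=1-b_{i-1}$ if $i\equiv1$ modulo $L$, and $a_i=b_{i-1}$ otherwise. The process is constructed from one spike to the next. A neuron is *on* when $b_i=1$ and *off* when $b_i=0$.

**From now on time is measured in units of $1/\varepsilon$.** We call the original time *fast time*.

A neuron is *admissible* if $|\xi|\le1/\varepsilon$ and $0\le\varepsilon U\le2/\delta_0$. A configuration is admissible if all its neurons are. A probability is *negligible* if it is $o(e^{-C/\varepsilon})$ for every $C$. By Lemma 2.1, an initially admissible neuron is admissible throughout $[t,t+1]$ up to negligible probability, uniformly for $t$ bounded away from $0$.

**Definition 3.3.** A *wave* is a sequence of times $f_n$ and values $z_n\in\{0,1\}$, attached to the neurons $n$ modulo $ML$, such that $z_n\ne z_{n-1}$ exactly at the inhibitory links and
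$$|f_n-f_{n-1}-d_{z_n}|\le\Delta .$$
Its *zones* are the intervals $[f_n,f_n+\gamma]$, where $\gamma>0$ is a small constant fixed in Section 4.3.

The circuit *carries $J$ waves* on a time interval if there are $J$ waves with the following properties on that interval. The zones of any one neuron are disjoint. Its activity is constantly $0$ or $1$ between zones, and passes from $1-z_n$ to $z_n$ across each zone.

**Theorem 3.4 (Self-organization and persistence).** *There is $\lambda_1>0$ such that the following holds as $\varepsilon\to0$ and $\varepsilon\log L\to\lambda\in(0,\lambda_1)$. Fix $\delta\in(0,1)$. Both assertions are uniform in admissible initial configurations and in $t\ge L^{2+\delta}$.*

*a) With probability tending to one, on $[t,t+e^{3\lambda_1/\varepsilon}]$ the circuit carries exactly one wave if $M$ is odd, and no wave if $M$ is even.*

*b) There are deterministic $p=L(d_0+d_1+o(1))$ and $v=L^{1+o(1)}$, not depending on $M$, with the following property. Let $M$ be odd, and let $T_0<T_1<\dots$ be the times after $t$ at which the wave switches a given neuron on. Then*
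$$\Big(\frac{T_{n(s)}-T_0-n(s)Mp}{L}\Big)_{s\ge0},\qquad n(s)=\Big\lfloor\frac{sL^2}{Mv}\Big\rfloor,$$
*converges in law to standard Brownian motion.*

**Theorem 3.5 (Time of self-organization).** *In the regime of Theorem 3.4, start from an admissible configuration with all $U_i=0$. Let $T_*$ be the infimum of the times $t$ such that the circuit carries at most one wave on $[t,t+L]$. Then $vT_*/(pL^2)$ converges in law to the following random time.*

*Start $M$ independent standard Brownian particles, equally spaced on a circle of length $M\bar d$. Remove two neighbours when they come within distance $(d_1-d_0)/2$. The limit is the first time at which at most one particle is left. For $M=3$ its mean is $d_0^2/3$.*

**Theorem 3.6 (Extinction).** *There are $\lambda_2,c,\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$, every $L$ and every admissible initial configuration. If $t$ and the position of neuron $i$ in its block are both at least $e^{\lambda_2/\varepsilon}$, then*
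$$P(b_i(t)>0)\le e^{-c/\varepsilon}.$$
*In particular, at such times the expected fraction of neurons which are not off is at most $e^{-c/\varepsilon}+e^{\lambda_2/\varepsilon}/L$.*

**Remark 3.7.** There is no upper bound on $t$ in Theorem 3.4, so it includes recovery from rare disturbances. From an arbitrary initial configuration, the circuit is admissible at any sufficiently late time up to negligible probability. Hence Theorem 3.4 also describes its behaviour as $t\to\infty$ without any restriction on the start.

## 4 Transmission along the circuit

### 4.1 Averaging

Extend inputs and activities by $0$ to negative times, and put
$$Ka(t)=\int_{-\infty}^te^{s-t}a(s)\,ds,\qquad x=\frac{\varepsilon U-r_1}{r_2-r_1},\qquad\mathcal E(t)=\frac{\varepsilon N_{t/\varepsilon}-r_1t}{r_2-r_1}-\int_0^ta .$$
For an admissible start, $x$ is bounded. Since $dx=(a-x)\,dt+d\mathcal E$,
$$x(t)-Ka(t)=e^{-t}\big(x(0)-Ka(0)+\mathcal E(t)\big)+\int_0^t\big(\mathcal E(t)-\mathcal E(s)\big)e^{s-t}\,ds.\tag{4.1}$$

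A neuron *$\zeta$-tracks* at time $t$ if
$$Ka(t)\ge\rho+\zeta\ \Rightarrow\ b(t)=1,\qquad Ka(t)\le\rho-\zeta\ \Rightarrow\ b(t)=0.$$
For small $\varepsilon$ this follows from $|x(t)-Ka(t)|\le\zeta/2$.

A function has a *transition* at $t$ if it is neither identically $0$ nor identically $1$ near $t$. It is *$\zeta$-tame* on an interval if its transitions there meet at most $\zeta/\varepsilon$ of the intervals $[l\varepsilon,(l+1)\varepsilon]$. We need this notion because we know nothing about the firing rate under rapidly switching input.

We shall also need to lower the firing rate slightly. Fix a deterministic input. Take $R,T$ as in Lemma 2.2 and Lemma 2.1 b) with $\zeta=\frac12$. Cut fast time into *slots* of length $2T+1$, and call the sequence of states at their endpoints the *grid chain*.

Given the grid chain, the paths in different slots are independent and have bounded spike counts. Let $\varsigma_l$ be the conditional variance of the $l$-th count. Lemmas 2.1 b) and 2.2 c), with Azuma's inequality, give
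$$P(\varsigma_1+\dots+\varsigma_l<cl)\le C|\xi_0|e^{-cl}.\tag{4.2}$$

For $\beta\in[0,1]$, define $P^\beta$ as follows. Keep the law of the grid chain. Reweight the conditional law in each slot by $e^{-\beta\cdot\text{count}}$, and normalize. Over a time interval of length $t\ge1$, Hoeffding's lemma gives
$$E\big[(dP^\beta/dP)^2\big]\le e^{C\beta^2t/\varepsilon}.\tag{4.3}$$

**Lemma 4.1.** *There are $c_*,C_*>0$ with the following property. Given $t_1,\zeta>0$ and $\beta\in[0,1]$, there are $\zeta',c>0$ such that, for small $\varepsilon$, admissible starts and deterministic inputs, with $P^\beta$-probability at least $1-e^{-c/\varepsilon}$:*

*a) the activity is $\zeta$-tame on $[0,t_1]$;*

*b) if the input is $\zeta'$-tame on $[0,t_1]$, then for $0\le s\le t\le t_1$,*
$$-C_*\beta(t-s)-\zeta\le\mathcal E(t)-\mathcal E(s)\le-c_*\beta(t-s)+\zeta .$$

*Proof.* a) A slot can contain a transition only if $|U-u|\le C$ at its start. Consider a group of $l_0$ slots beginning with $|\xi|\le R_1$, and condition on the past.

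After $l\le l_0$ slots, $U$ equals the spike count of these slots plus a deterministic number, up to $O(\varepsilon l_0^2)$. Tilting changes the conditional variances by bounded factors. By (4.2) and the Berry-Esseen inequality given the grid chain, the event $|U-u|\le C$ therefore has probability at most $CR_1e^{-cl}+Cl^{-1/2}$.

So the expected fraction of slots with a transition in the group is as small as we like, if $l_0$ is large given $R_1$. Choose $R_1$ by Lemma 2.1 b), so that few groups begin with $|\xi|>R_1$. Azuma's inequality over the groups gives a).

b) First let $\beta=0$, and cut fast time into intervals of length $T_1$. Suppose an interval begins with $|\xi|\le R_1$ and has input $z\in\{0,1\}$ throughout. By Proposition 2.3, its expected count is within $CR_1$ of $r_{1+z}T_1$. Choose $R_1$ large, then $T_1\gg R_1$, then $\zeta'\ll1/T_1$. By Lemma 2.1 b), the remaining intervals form a small fraction. Azuma's inequality gives the claim.

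Now let $\beta>0$. Under both $P$ and $P^\beta$, the count over $[s,t]$ concentrates exponentially around its conditional mean given the grid chain. The case $\beta=0$ therefore locates the untilted conditional mean. This is a function of the grid chain, whose law does not depend on $\beta$.

Tilting lowers the mean in slot $l$ by an amount between $c\beta\varsigma_l$ and $C\beta$. Now (4.2) proves b) for $s,t$ in a fine finite grid. The bound on spike counts extends it to all $s,t$. ∎

An *open chain* is a finite sequence of neurons, linked as in the circuit, whose first member receives a deterministic input. Apply a) to one member, and b) and (4.1) to the next. We obtain, for each $\zeta>0$, constants $t(\zeta),c(\zeta)>0$ such that every member except the first satisfies
$$P\big(\text{it fails to $\zeta$-track somewhere in }[t,t+1]\big)\le e^{-c(\zeta)/\varepsilon}.\tag{4.4}$$
This holds conditionally on all earlier members than these two, and on the history of these two up to time $t-t(\zeta)$, provided that both are admissible at that time.

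### 4.2 Cutting the circuit

In the circuit, the input of a neuron may depend on its own noise. The next lemma removes this dependence on short arcs.

**Lemma 4.2.** *Let $s,t\ge1$, and consider an arc of fewer than $ML-4t\varepsilon^{-3}$ neurons, with an admissible initial configuration. Up to $t$ times a negligible probability, the arc agrees on $[s,s+t]$ with a chain whose input is independent of the arc's Brownian increments after time $s$. Conditionally on this input and on the past at time $s$, it is an open chain.*

*Proof.* For each neuron and each fast interval $[y,y+1]$ with $y\ge1/\varepsilon$, we first find an event of probability at least $c$ which depends only on the neuron's own $X$ and excludes spikes in that interval for every input.

Require $\Xi_{y-1}\le C$, and require that on $[y-1,y+1]$ the process $X$ stays within distance $1$ of the line of slope $-B$ starting at $X_{y-1}$. Write $F=GV-G_0$, where $0.3\le G\le156.3$ and $G_0$ is bounded. After subtracting the deviation of $X$ from the line, the potential satisfies $\dot{\tilde V}\le-B+C-G\tilde V$.

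For large $B$, the potential is thus as negative as we wish on $[y-\frac12,y+1]$. Since $\beta_m$ and $\alpha_h$ tend to infinity as $v\to-\infty$, we get $m<h$ on $[y,y+1]$. Call the neuron *insulating* on this event.

Cover $[s,s+t]$ by consecutive fast unit intervals. Upstream of the arc, take one group of $\lceil\varepsilon^{-2}\rceil$ neurons for each interval, the earliest being farthest from the arc. By independence, each group contains a neuron which is insulating on its interval, up to negligible probability.

From time $s$ on, replace the input of the farthest neuron by $0$. The insulator in the first group has the same activity as before during the first interval. Hence all neurons downstream of it are unaffected during that interval. By induction over the groups, the arc and its input are unaffected on $[s,s+t]$. ∎

### 4.3 Propagation under tracking

We fix constants in the following order: $\gamma\le\Delta/2$ small, $\kappa=\gamma/20$, $\ell$ large, and $\zeta_0$ small. How small $\gamma$ must be is determined in the proof of Lemma 6.2.

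An off-interval of length at least $\ell$ is a *droplet*. A function has a *front to $z$ at $f$* if it equals $1-z$ on $[f-\ell,f)$, leaves that value at $f$, and equals $z$ on $[f+\gamma,f+\ell]$.

**Lemma 4.3.** *Suppose that the neurons concerned $\zeta_0$-track.*

*a) If the input equals $z\in\{0,1\}$ on $[s,t]$ with $t-s\ge\ell/2$, then the activity equals $z$ on $[s+d_z+\kappa,\ t+d_{1-z}-\kappa]$.*

*b) If the input has a front to $z$ at $f$, then the activity leaves $1-z$ at a time $f'$ with $|f'-f-d_z|\le\Delta$. It equals $z$ from $f'+\gamma$ on, for as long as the input does.*

*c) Suppose that a droplet ends at $g$ and an on-interval begins at $f\ge g$. After at most $C(1+f-g)$ excitatory links, the on-interval begins with a front, provided that it stays longer than $\ell$ along these links.*

*Proof.* a) For $z=1$ we have $Ka(y)\ge1-e^{s-y}$ on $[s,t]$, and $Ka(y)\ge(1-e^{-\ell/2})e^{t-y}$ afterwards. Compare with $\rho+\zeta_0$. For $z=0$, compare $K(1-a)$ with $\eta+\zeta_0$.

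b) The bound on $f'$ follows from a). After $f+\gamma$, the function $Ka$ moves monotonically towards $z$, with speed at least $\eta/2$ near $\rho$. It therefore crosses $[\rho-\zeta_0,\rho+\zeta_0]$ in time at most $4\zeta_0/\eta\le\gamma$.

c) Put $y=K(1-a)(f)$ and $y_*=\sqrt{\eta/\rho}\in(\eta,1)$. If $y<y_*$, the beginning of the on-interval advances by at most $\bar d+\kappa$ over the link. The end of the droplet advances by at least $d_1-\kappa$. Hence $y\ge y_*$ occurs within $C(1+f-g)$ links.

In that case the activity is off on
$$\Big[f-\log\frac{\rho-\zeta_0}{1-y},\ f+\log\frac y{\eta+\zeta_0}\Big]$$
and on after $f+\log(y/(\eta-\zeta_0))$. The next value $y'$ thus satisfies $1-y'\le y_*(1-y)+C\zeta_0$. After boundedly many further links, $1-y\le C\zeta_0$. The displayed interval is then longer than $\ell$, and it ends less than $\gamma$ before the on-interval. ∎

By a), along an excitatory link every droplet grows by at least $3\Delta$. Every *gap* between successive droplets shrinks by at least $3\Delta$ or disappears. Also, every transition of an activity is preceded, within time $\ell$, by a transition of the input.

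Fix $c_0<c(\zeta_0)$, small enough for the proof of Theorem 3.5, and put
$$\lambda_1=c_0/5,\qquad H=e^{4\lambda_1/\varepsilon},\qquad t_0=t(\zeta_0)+1 .$$
In Sections 5 and 6 we assume $\varepsilon\log L\to\lambda\in(0,\lambda_1)$. Let $\mathcal T$ be the event that all neurons $\zeta_0$-track throughout $[t_0,H]$. By (4.4) and Lemma 4.2,
$$P(\mathcal T^c)\le MLHe^{-c_0/\varepsilon}\to0.\tag{4.5}$$

## 5 Formation of waves

Tracking still permits trains of short off-intervals which neither grow nor vanish. We show that noise removes them.

### 5.1 Instability of marginal patterns

**Lemma 5.1.** *Let $0<\zeta\le\eta/4$. Let $S_1,\dots,S_k$ be compact sets with $S_{j+1}\subset\{K1_{S_j}\ge\eta-\zeta\}$. Put*
$$S_1'=S_1+[0,\zeta],\qquad S'_{j+1}=\{K1_{S'_j}\ge\eta-2\zeta\}.$$
*There is $C$, independent of $\zeta$, such that if $k\ge C\log(1/\zeta)$ and $t\in S_k$, then $S'_k$ contains an interval of length $\ell$ beginning no later than $t$.*

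*Proof.* Put $\ell_1=\ell+d_0$. Let $g_j$ be the least $g$ with $[g,g+\ell_1]\subset S'_j$, or $\infty$ if there is none. Since $(1-e^{-\ell_1})\rho\ge\eta$, we have $g_{j+1}\le g_j+d_0$.

Put $\omega_1=\zeta$ and $\omega_{j+1}=\min(\ell,(1+c)\omega_j)$, with $c$ small. We prove by induction that
$$s\in S_j,\ s\le g_j+d_0\quad\Longrightarrow\quad[s,s+\omega_j]\subset S'_j.\tag{5.1}$$
This is clear for $j=1$. Let $s\in S_{j+1}$ with $s\le g_{j+1}+d_0$. If $s\ge g_{j+1}$ there is nothing to prove, so assume $s<g_{j+1}\le g_j+d_0$.

Write $\omega=\omega_j$, $B=S_j\cap(-\infty,s]$ and $\hat B=B+[-\omega,0]$. By induction, $\hat B+\omega\subset S'_j$. Since $K1_B(s)\ge\eta-\zeta$, the point $s^*=\max B$ satisfies $s^*\ge s-\log(2/\eta)$.

The set $\hat B$ cannot contain $[s^*-3\ell_1,s^*]$, because this would give $g_j<s-d_0$. Take a point of this interval outside $\hat B$, and let $s'$ be the next point of $B$. Then $(s'-\omega,s')\subset\hat B\setminus B$, and so
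$$K1_{S'_j}(s+\omega)\ge K1_{\hat B}(s)\ge\eta-\zeta+\tfrac\eta2e^{-3\ell_1}\omega .$$
For $0\le y\le\omega$ we also have $K1_{S'_j}(s+y)\ge K1_B(s)\ge\eta-\zeta$. As $K1_{S'_j}$ decays at most at exponential rate $1$, it stays above $\eta-\zeta$ up to time $s+(1+c)\omega$. This proves (5.1).

For $k\ge C\log(1/\zeta)$ we have $\omega_k=\ell$. Use the interval at $g_k$ if $g_k\le t$, and (5.1) otherwise. ∎

Consider an open chain of $k=\lceil C\log(1/\zeta)\rceil$ neurons with excitatory links and input $b_0$. Put $y_\zeta=\log(4/\zeta)$ and $R_\zeta=Cky_\zeta$, with $C$ large. Given $t$, define
$$S_1=\{K(1-b_0)\ge\eta-\zeta\}\cap I_1,\qquad S_j=\{K1_{S_{j-1}}\ge\eta-\zeta\}\cap I_j,\qquad I_j=[t-(k-j)y_\zeta,\ t].$$
If all $k$ neurons $\zeta/2$-track on $I_1$, then $\{b_j<1\}\cap I_j\subset S_j$ by induction, because truncating the past costs at most $e^{-y_\zeta}=\zeta/4$. In particular, under such tracking,
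$$b_k(t)<1\quad\Longrightarrow\quad t\in S_k.\tag{5.2}$$
Call $t$ *critical* for $b_0$ if $t\in S_k$ and $b_0$ is $\zeta'$-tame on $[t-R_\zeta,t+R_\zeta]$. Here $\zeta'$ is chosen small, given $\zeta$.

**Lemma 5.2.** *For $\zeta$ small enough, depending on $\lambda$, the following holds for small $\varepsilon$. Let $t$ be critical, and let the chain start from admissible states before time $t-R_\zeta-1$. Then with probability at least $L^{-0.01}$, all $k$ neurons $C\zeta$-track on $[t-R_\zeta/2,t+R_\zeta]$, and the last one is off on an interval of length $\ell$ beginning in $[t-R_\zeta,t]$.*

*Proof.* Tilt the neurons one after another on $[t-R_\zeta,t+R_\zeta]$, with $\beta=3\zeta/c_*$. By Lemma 4.1 and (4.1), with tilted probability tending to one, all activities are $\zeta'$-tame and
$$-C\zeta\le x_j-Kb_{j-1}\le-\tfrac52\zeta\qquad\text{on }[t-R_\zeta/2,\ t+R_\zeta].$$
On this interval $b_j$ then vanishes wherever $K(1-b_{j-1})\ge\eta-2\zeta$. The interval contains all the sets $S'_j$ of Lemma 5.1. Moreover $K(1-b_0)\ge(\eta-\zeta)e^{-\zeta}\ge\eta-2\zeta$ on $S_1'$. By induction $b_j=0$ on $S'_j$, and Lemma 5.1 gives the off-interval.

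By (4.3) and Cauchy-Schwarz, the original probability is at least $\frac12\exp(-C\beta^2kR_\zeta/\varepsilon)$. Finally $\beta^2kR_\zeta=O(\zeta^2\log^3(1/\zeta))$, which tends to $0$ with $\zeta$. ∎

We also take $\zeta$ so small that $k\zeta\ll\gamma$. The computation in Lemma 4.3 a) then gives two bounds for $k$ neurons which $C\zeta$-track:
$$\begin{array}{l}\text{the end of a long on-interval advances by at least }kd_0-\gamma/10,\\ \text{the beginning of a droplet advances by at most }kd_0+\gamma/10.\end{array}\tag{5.3}$$
Here "long" means of length at least $y_\zeta$ at each of the neurons.

### 5.2 A block turns every input into clean fronts

Put $C_1=\ell+2$.

**Proposition 5.3.** *With probability tending to one, the following holds during $[C_1L,4C_1L]$, in every block and at every position $j\ge L^{1/2}$. The activity consists of droplets of length at least $\Delta j$, separated by gaps. Every gap longer than $3\ell$ is bounded by two fronts, and the neuron is on between their zones.*

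*Proof.* We work on $\mathcal T$. By Lemma 4.2, on each time window of length $O(L^{0.4})$ inside $[L/2,5C_1L]$, we may treat the first $L^{0.3}$ neurons of a block as an open chain. All exceptional probabilities below are negligible, so we may sum them over integer translates of the window.

1) *Two counting facts.* Divide the chain into *levels* of $k+1$ neurons, and call the first neuron of a level its *buffer*. A level is *regular at* an integer $t$ if, on $[t-2R_\zeta,t+2R_\zeta]$, the activity of its buffer is $\zeta'$-tame and its other neurons $\zeta/2$-track.

Given the earlier levels, regularity has probability $1-o(1)$, uniformly, by Lemma 4.1. An interval of length $Cn$ contains at most $e^{C'n}$ nondecreasing integer sequences of length $n$. A union bound gives, for fixed $\chi>0$:

(i) Except with probability $e^{-n}$, for every such sequence $t_1,\dots,t_n$, level $l$ is regular at $t_l$ for all but $\chi n$ indices $l$.

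Let $\Omega_l$ be events determined by the first $l$ levels. Call level $l$ *promising* if $\Omega_l$ has conditional probability at least $L^{-0.01}$, given the earlier levels and its buffer. Successive conditioning gives:

(ii) The probability that $\chi n$ levels are promising and no $\Omega_l$ occurs is at most $\exp(-\chi nL^{-0.01})$.

2) *A neuron which is not on is near a droplet.* Take $n_1=\lceil L^{0.1}\rceil$ levels. Suppose that the last neuron is not on at some time in $[t,t+1]$. By Lemma 4.3 a), we can trace this time back through times at which the preceding neurons are not on, losing at most $\ell$ per link.

By (i), half of the levels are regular along this line. By (5.2), the buffers of these levels have a critical time. Let $\Omega_l$ be the event that the last neuron of level $l$ has a droplet within distance $Cn_1$ of $t$. Lemma 5.2 makes the regular levels promising, so by (ii) some $\Omega_l$ occurs.

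Droplets persist along the chain. Hence, after $n_1$ levels, the neuron is on throughout every gap except within $O(L^{0.1})$ of its ends.

3) *The right end of a long gap becomes a front.* Consider a gap longer than $L^{0.3}$, and the next $n_2=\lceil L^{0.2}\rceil$ levels. Choose an integer $t_*$ at distance $L^{0.25}+O(1)$ before its right end. Along these levels, all neurons are on throughout $[t_*-L^{0.25},t_*]$.

Let $f_j$ be the first time after $t_*$ at which neuron $j$ is not on. Starting from the right end of the gap, let $g_j$ be the earliest beginning of an off-interval of length $\ell$ of neuron $j$ with $g_j\ge g_{j-1}$. Both sequences are nondecreasing. The difference $g_j-f_j$ is nonnegative and initially $O(L^{0.1})$. It increases by at most $2\kappa=\gamma/10$ per link.

Let $\Omega_l$ be the event that the last neuron $j$ of level $l$ has a front to $0$ at $f_j$, or that some neuron of the level fails to $\zeta_0$-track in the window. On $\mathcal T$ only the first alternative is possible.

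Suppose that a level is regular at the integer parts of its buffer's times $f$ and $g$. There are two cases.

- Along the other $k$ neurons, $f_j$ advances by less than $kd_0+\gamma/2$. By (5.2), some $t\in[f,f+kd_0+\gamma/2]$ is critical. On the event of Lemma 5.2, an off-interval of length $\ell$ begins by time $t$. Unless $\zeta_0$-tracking fails, (5.3) shows that the on-interval lasts until $f+kd_0-\gamma/10$. So $\Omega_l$ occurs on that event, and the level is promising.
- Otherwise, (5.3) shows that $g_j-f_j$ decreases over the level by at least $\gamma/2-\gamma/10-\gamma/10>\gamma/4$.

As $g_j-f_j$ stays nonnegative, at least $3\chi n_2$ levels are promising or fail one of the two regularity conditions, for some constant $\chi>0$. By (i), at least $\chi n_2$ are promising. By (ii), a front forms.

4) *Conclusion.* By Lemma 4.3 c), the left end of the on-interval becomes a front within $O(L^{0.1})$ links. By Lemma 4.3 b), both fronts persist while the gap is longer than $3\ell$. All other gaps, including those cut off during these steps, have length $O(L^{0.3})$ and disappear within $O(L^{0.3})$ links. Droplets grow by $3\Delta$ per link, which gives the bound on their length. ∎

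Put $D=\varepsilon^{-4}=L^{o(1)}$.

**Corollary 5.4.** *There is a constant $J_0$ such that, with probability tending to one, there is an integer $t_\circ\in[L,4C_1L]$ with the following property. On $[t_\circ-D,t_\circ]$ the circuit carries $J\le J_0$ waves, at mutual distances of at least $L^{0.9}$ neurons, and $J\equiv M$ modulo $2$.*

*Proof.* At the last neuron of a block, droplets have length at least $\Delta L$. Its transitions during $[C_1L,4C_1L]$ are therefore covered by boundedly many intervals of bounded length.

At position $j\le L^{0.96}$ of the next block, the transitions during $[C_1L+L,4C_1L]$ lie within $\ell j$ of these intervals. Take $j=\lceil L^{1/2}\rceil$. As the gaps there are separated by $\Delta j$, only boundedly many gaps enter the rest of the block.

Remove the time intervals which contain transitions at positions up to $L^{0.96}$. For each gap, also remove the time interval during which it exists and is shorter than $L^{0.96}$. Since gaps shrink by $3\Delta$ per link, we have removed boundedly many intervals of length $O(L^{0.96})$.

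Inside $[2C_1L,3C_1L]$ an interval of length $cL$ remains. There, all transitions belong to boundedly many fronts, which are $cL^{0.96}$ neurons apart. Take $t_\circ$ near its middle.

Away from the waves, activity equals input by Lemma 4.3 a). Going once around the circuit, the value of the activity thus changes once for each inhibitory link and once for each wave. So $M+J$ is even. ∎

## 6 Motion and annihilation of waves

### 6.1 Decoupling

For $z\in\{0,1\}$, let $\Pi_z$ be the stationary law of $(\xi,U)$ under the constant input $z$. The following lemma is proved in Section 8.

**Lemma 6.1.** *Under input $z$ and from an admissible start, the law of $(\xi,U)$ at any time $t\ge\varepsilon^{-3}$ is at negligible total variation distance from $\Pi_z$.*

Say that a neuron *sleeps* at time $t\ge t_0$ if its input equals a constant $z\in\{0,1\}$ on $[t-\ell,t]$. Modify the circuit so that such a neuron transmits the value $z$ during $[t,t+\gamma]$. By Lemma 4.3 a), this changes nothing on $\mathcal T$ up to time $H$.

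In the modified circuit, the noise of a sleeping neuron influences no activity. We may therefore leave its state unsampled until it wakes, and then draw it from the transition kernel with constant input.

After each sleep of length at least $D/2$, replace this draw by an independent draw from $\Pi_z$. Call the result the *ideal circuit*. There are at most $MLH$ wakings up to time $H$. By Lemma 6.1 and (4.5), the original and ideal circuits can be coupled so that their activities agree on $[0,H]$ with probability tending to one. Note that $\mathcal T$ is an event in terms of activities alone.

This leads to a Markov chain. Its state is a *profile* $\varphi:[0,\gamma]\to[0,1]$, and a step towards the value $z$ is as follows.

- Start a neuron from $\Pi_{1-z}$. Give it input $\varphi$ on $[0,\gamma]$, or $1-\varphi$ at an inhibitory link, and input $z$ afterwards.
- Let $f'$ be the first time after $\gamma$ at which its activity leaves $1-z$. The new profile is the activity on $[f',f'+\gamma]$, shifted to $[0,\gamma]$.
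- The *delay* is $f'$, truncated to $[d_z-\Delta,d_z+\Delta]$.

A *free wave* makes $L$ steps towards $1$, then $L$ steps towards $0$, and so on. Its times $f_n$ are the sums of the delays.

**Lemma 6.2.** *There is $q\ge\exp(-C\varepsilon^{-1/2})=L^{-o(1)}$ such that, uniformly in the old profile:*

*a) the law of the new profile $\varphi'$ dominates $q$ times a probability law depending only on $z$ and $\varepsilon$;*

*b) $\operatorname{Var}(\mathrm{delay}+g(\varphi'))\ge q$ for every bounded measurable $g$;*

*c) from the second step on, the delay tends to $d_z$ in probability.*

*Proof.* By Lemma 4.1 and (4.1), $x(0)=1-z+o(1)$ in probability. Up to time $\gamma$, the variable $x$ moves by at most $C\gamma$. Afterwards $x-z$ decays at exponential rate $1$, up to $o(1)$.

We choose $\gamma$ so small that $x$ then reaches $\rho$ at a time within $\Delta/2$ of $d_z$. All transitions of the activity fall in an interval of length $o(1)$. At the next step the error $C\gamma$ is therefore replaced by $o(1)$. This proves c).

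Put $u^*=u-2\varepsilon^{-1/2}$ if $z=1$, and $u^*=u+\varepsilon^{-1/2}$ if $z=0$. Stop when $U$ first crosses $u^*+\varepsilon^{-1/2}$. With probability tending to one, this happens within $\Delta/2$ of $d_z$, before any transition, and in an admissible state.

By Lemmas 2.1 a) and 2.2 a), with probability at least $c$ the state is in $O$ after a further fast time $O(\log(1/\varepsilon))$. Meanwhile $U$ changes by $O(\log(1/\varepsilon))$.

If no more spikes occur, $U$ decays to $u^*$ in a known fast time of order $\varepsilon^{-1/2}$. Cover this time by repeated use of Lemma 2.2 b), and use Lemma 2.2 d) for its last unit. With probability at least $\exp(-C\varepsilon^{-1/2})$, the pair $(\xi,U)$ thus regenerates with law $\nu\otimes\delta_{u^*}$, still before any transition. This proves a).

Alternatively, first insert one spike by Lemma 2.2 e). This gives the same regeneration, with a probability bound of the same form, but at least $c\varepsilon$ later.

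Let $Y$ be the time from regeneration to $f'$, plus $g(\varphi')$. It has the same law in both cases. The time from regeneration to $f'$ is $o(1)$ in probability, so truncation affects only a vanishing fraction of outcomes. Consider the outcomes with $Y$ at most its median in the first case, and at least its median in the second. Given the past at the arrival in $O$, their values of $\mathrm{delay}+g(\varphi')$ are $c\varepsilon$ apart. This proves b), after decreasing $q$ by a factor $c\varepsilon^2$. ∎

By a), the profile chain forgets its start at rate $(1-q)^n$, and it has a unique $2L$-periodic regime. Let $\mu_n$ be the mean delay at step $n$ in this regime, and put
$$g_n(\varphi)=\sum_{i>n}\big(E[\mathrm{delay}_i\mid\varphi_n=\varphi]-\mu_i\big),\qquad\mathcal M_n=f_n-\sum_{i\le n}\mu_i+g_n(\varphi_n).$$
Then $|g_n|\le C/q$, and $\mathcal M$ is a martingale with increments bounded by $C/q$. By b), its conditional variances are functions of the profile with values in $[q,C/q^2]$.

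Define $p$ as the sum of the $\mu_n$ over one period, and $v$ as the sum of the mean conditional variances over one period. Then $p=L(d_0+d_1+o(1))$ by c), and $v=L^{1+o(1)}$.

By the forgetting property, the bracket over $n$ steps has variance at most $nL^{o(1)}$. Its mean differs by at most $L^{o(1)}$ from its value in the periodic regime. We draw two consequences, both uniform in the initial profile.

First, the martingale invariance principle [7] gives
$$L^{-1}\big(f_{2Ll}-f_0-lp\big)\Big|_{l=\lfloor sL^2/v\rfloor}\ \Longrightarrow\ \text{standard Brownian motion}.\tag{6.1}$$

Second, we use the inequality of Heyde and Brown [8]. For a martingale with differences $Y_i$ and variance $s_n^2$, the Kolmogorov distance to the centred normal law with that variance is at most
$$C\Big(s_n^{-4}\Big[\sum_{i\le n}EY_i^4+E\big(\langle\mathcal M\rangle_n-s_n^2\big)^2\Big]\Big)^{1/5}.$$
Hence, over $n$ steps,
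$$\mathcal M\text{ has variance }nL^{o(1)}\text{ and is normal up to Kolmogorov distance }n^{-1/5}L^{o(1)}.\tag{6.2}$$

### 6.2 Encounters

Consider two independent free waves, a leader and a follower, which switch each neuron in opposite directions. Suppose they are initially between $L^{0.9}/2$ and $ML$ neurons apart. Let $\Gamma$ be the difference of their arrival times at a neuron.

In blocks which the leader switches on, $\Gamma$ decreases by an amount between $2\Delta$ and $C$ per link. In the other blocks it increases. Their *encounter* takes place at the first neuron where $\Gamma\le D$. It is *harmless* if this neuron lies at least $D/\Delta$ links before the end of its block.

**Lemma 6.3.** *The probability that an encounter occurs within $L^2$ periods and is not harmless tends to $0$.*

*Proof.* Let $\Gamma_l$ be the value at the end of the $l$-th block in which $\Gamma$ decreases. If the encounter is not harmless, the first $\Gamma_l$ which is at most $D$ lies in $[-CD,D]$.

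By (6.2), given the past, each $\Gamma_l$ falls in this interval with probability at most $L^{-0.18+o(1)}$. This includes $l=1$, because the follower has at least $L^{0.9}/2$ steps to make.

Both waves have mean travel time $p$ per period. By Azuma's inequality, $|\Gamma_{l+1}-\Gamma_l|\le L^{0.52}$ for all $l\le L^2$, up to negligible probability. So for $l\ge2$ only steps starting in $(D,2L^{0.52}]$ matter.

From such a value, (6.2) shows that $\Gamma$ is negative $\lceil L^{0.05}\rceil$ periods later with probability at least $\frac13$. The expected number of such steps before the encounter is therefore $O(L^{0.05})$. The total probability is at most $L^{0.05-0.18+o(1)}$. ∎

*Proof of Theorem 3.4.* 1) Work in the ideal circuit. Let $t_\circ$ be the first integer with the property in Corollary 5.4. It is a stopping time for the activities.

Each waking after a long sleep uses a fresh *packet*, consisting of draws from $\Pi_0$ and $\Pi_1$ and a Brownian path. Prepare an independent stack of packets for each of the $J$ waves. After $t_\circ$, when a wave wakes its next neuron, take the packet from that wave's stack. This choice does not anticipate the packets, so it preserves the law of the ideal circuit.

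Given everything drawn up to $t_\circ$, the stacks define $J$ independent free waves. Each starts from the last neuron that its wave woke before $t_\circ$. By Lemma 6.3, we may assume that all encounters of opposite pairs within $L^2$ periods are harmless.

2) On $\mathcal T$, induction in time using Lemma 4.3 a) and b) gives the following description.

As long as a wave arrives more than $D$ after the preceding wave and more than $D$ before the following one, it finds neurons which have slept for $D/2$. It then coincides with its free wave, and no other transitions arise.

At an encounter, the two waves bound a gap of length at most $D+\gamma$. This gap shrinks by $3\Delta$ per link, so it disappears before the end of the block. The droplets on either side of it grow, so the other waves are unaffected. The encounter therefore removes exactly these two waves.

3) By (6.1), the arrival times of any opposite pair of free waves cross within $sL^2/v$ periods, with probability at least $1-C/\sqrt s-o(1)$. If two waves remained at that time, two neighbouring survivors would form an opposite pair without an encounter. Thus at most one remains.

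A period lasts $O(L)$, and $L^3/v=L^{2+o(1)}$. By time $L^{2+\delta}$, the number of waves is therefore $1$ or $0$ according to the parity of $M$, with probability tending to one. On $\mathcal T$ this state persists up to time $H$.

4) All estimates are uniform in admissible initial configurations. For $t\ge L^{2+\delta}+1$, apply the Markov property at time $t-L^{2+\delta}$, when the configuration is admissible up to negligible probability. This proves a).

For b), use a) with $\delta/2$ and repeat step 1) with $t_\circ=t$ and $J=1$. Between two switchings on of a given neuron, the wave makes two laps, which is $M$ periods. So b) follows from (6.1). ∎

*Proof of Theorem 3.5.* Initially the first neuron of each block has input $1$, and all others have input $0$. Until one of the last neurons becomes active, the blocks are independent open chains.

Apply Lemma 4.1 and (4.1) on a bounded time interval containing $[0,t_0+\ell]$. The first few neurons of each block switch on one after another, each within a zone of length $o(1)$. Each of the others stays off except with probability $e^{-c_0/\varepsilon}$, if $c_0$ is small enough.

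From then on $\mathcal T$ applies. At time $t_\circ=\lceil L^{1/2}\rceil$ the circuit carries $M$ waves, each switching neurons on near the beginning of its block. Steps 1) and 2) of the preceding proof apply.

Take a leader $i$ and the wave $i+j$ which is $j$ places behind it, with $j$ odd. To reach the end of a block which the leader switches on, the follower must cross $j$ more blocks than the leader. Their mean travel time is $L(d_0+(j-1)\bar d+o(1))$.

By (6.1), after $sL^2/v$ periods the value of $\Gamma/L$ at these block ends converges, jointly for all pairs and as a process, to
$$j\bar d-\frac{d_1-d_0}2+B^{(i+j)}_s-B^{(i)}_s .$$
Here the $B^{(i)}$, indexed modulo $M$, are independent standard Brownian motions.

The first zeros of these processes are almost surely distinct, and zero is crossed immediately afterwards. Hence the order and the times of the encounters converge to those of the particle system in the theorem. Finally, $sL^2/v$ periods take time $(1+o(1))spL^2/v$.

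For $M=3$, the three excess distances $y_1,y_2,y_3$ start at $d_0$ and have constant sum $3d_0$. By Itô's formula, $y_1y_2y_3+3d_0s$ is a martingale up to the first collision. So the mean collision time is $d_0^2/3$. ∎

## 7 Extinction in very long blocks

*Proof of Theorem 3.6.* We represent neuron $j$ at time $s$ by the point $(j,s)$, and measure slopes in time per link.

1) *Birth of a large droplet.* Consider an open chain with excitatory links. By Lemma 2.2 a) and b), its first neuron emits no spike on a prescribed interval of fixed length with probability at least $e^{-C/\varepsilon}$, whatever its input. Its output then falls below the threshold within bounded time.

If the prescribed interval is long enough, Lemma 4.1 b) shows that the second neuron then has a droplet at a prescribed place, with conditional probability tending to one. For any fixed $n_0$, the next $n_0$ neurons track with probability tending to one. The droplet thus grows to length $3\Delta n_0$, centred on a line of slope $\bar d$.

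For small $\varepsilon$, this event has probability at least $e^{-C_0/\varepsilon}$, where **$C_0$ does not depend on $n_0$**.

Put $n=\lceil e^{(C_0+1)/\varepsilon}\rceil$ and $\lambda_2=C_0+2$. By Lemma 4.2, we may treat the $n$ neurons ending with neuron $i$ as an open chain on a time window of length $Cn$. Number them $1,\dots,n$. Call the line of slope $\bar d$ through $(n,t)$ the *axis*.

Make successive trials with disjoint groups of $n_0+2$ neurons in the middle half of the chain. Up to negligible probability, one of them produces a droplet of length $3\Delta n_0$ centred on the axis.

2) *Faults are sparse.* For integer $s$, call $(j,s)$ a *fault* if neuron $j\ge2$ fails to $\zeta_0$-track somewhere in $[s,s+1]$.

Consider $l$ distinct points whose $j$ have the same parity and whose $s$ are congruent modulo $\lceil t(\zeta_0)\rceil+2$. Conditioning in lexicographic order and using (4.4), all are faults with probability at most $e^{-lc_0/\varepsilon}$, plus a negligible term.

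Our region contains $O(n^2)$ points. Hence there is a constant $l_0$ such that, for every fixed side length, no square in the region contains more than $l_0$ faults, except with probability $e^{-1/\varepsilon}$.

3) *A path avoiding the faults.* Fix $l_0+1$ distinct slopes in $(d_0+\kappa,\bar d)$, and as many in $(\bar d,d_1-\kappa)$. Call a point *safe* if there is no fault within distance $R_1$.

From a safe point, draw backwards $l_0+1$ segments of $R_2$ links, using the family of slopes which leads towards the axis. Choose $R_1$ so large that their $(\ell+1)$-neighbourhoods are disjoint outside the fault-free ball. Choose $R_2$ so large that the $R_1$-ball around each endpoint meets neither the other such balls nor the neighbourhoods of the other segments.

Each fault then spoils at most one segment. By 2), some segment has a fault-free neighbourhood and a safe endpoint.

The point $(n,t)$ is safe except with probability $Ce^{-c_0/\varepsilon}$. Iterating from it, we obtain a polygonal line through the middle half of the chain. It has no fault within distance $\ell+1$, and it stays within $d_1R_2$ of the axis. Fix $n_0$ with $\Delta n_0>d_1R_2+\ell$.

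4) *Conclusion.* If neuron $j$ tracks at time $s$ and $b_j(s)>0$, then $Kb_{j-1}(s)>\rho-\zeta_0$. This forces $b_{j-1}$ to be positive somewhere in each of the intervals
$$[s-d_0-\kappa,\ s]\qquad\text{and}\qquad[s-\ell,\ s-d_1+\kappa].$$
Choose a time in the first interval if $s$ is earlier than the polygonal line, and in the second otherwise. This keeps us within distance $\ell$ of the line.

So if $b_n(t)>0$, every neuron along the line has positive activity at some time within $\ell$ of it. This contradicts the droplet found in 1). ∎

## 8 Appendix: proofs for the single neuron

*Proof of Lemma 2.1.* With $F=GV-G_0$ as in Section 4.2, we have $\dot Z=A+G_0-G(Z+X)$. Therefore
$$|Z_t|\le|Z_0|e^{-0.3t}+C\int_0^te^{-0.3(t-s)}(1+|X_s|)\,ds .$$
Adding $1+|X_t|$ to the right side defines $\Xi_t$ and proves a).

By a), the conditional expectation of $|\xi_{(i+1)T}|$ is always at most $C|\xi_{iT}|$. If $|\xi_{iT}|>R$, it is at most $|\xi_{iT}|/B$, where $B$ is as large as we like for large $R$ and $T$. Thus
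$$|\xi_{lT}|\,C^{-l}B^{\#\{i<l:\,|\xi_{iT}|>R\}}$$
is a supermartingale. Choosing $B^\zeta\ge eC$ gives b). ∎

*Proof of Lemma 2.2.* The combination of control paths with a local density bound follows the approach of [10, 11].

1) *Change of measure.* Let $Q$ be the law under which $(V-V_0)/\sigma$ is a Brownian motion, the variables $n,m,h,Z$ solve their ordinary differential equations, and $X=V-Z$.

Under $P$, the drift of $V$ is $A+(\tau Z+G_0)-(\tau+G)V$. Restrict to a bounded time interval, bounded initial states and a tube $\{\sup|V|\le C\}$. There the two expressions in parentheses are bounded and Lipschitz in time.

Girsanov's formula and integration by parts give $dP/dQ\ge c\exp(\sigma^{-2}\int A\,dV)$ on the tube. The integral is bounded if $A$ is constant. For general deterministic $A$ it is $Q$-Gaussian with bounded variance. Using Cauchy-Schwarz in the second case, events $B$ in the tube satisfy
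$$P(B)\ge cQ(B)\ \text{ for constant input},\qquad P(B)\ge cQ(B)^2\ \text{ in general}.\tag{8.1}$$
It remains to prove a), b), d) and e) under $Q$, within a tube and for all inputs, and then to deduce c).

2) *Local density bound.* Put $\theta_j=\alpha_j+\beta_j$. As $v\to-\infty$, the three $\theta_j$ grow at different exponential rates, $F_\infty\to-\infty$ and $F'_\infty\to0.3$. Fix $v_*<0$ at which the $\theta_j$ are distinct, $F_\infty<\vartheta_1-1$ and $F'_\infty\ne0$. The derivatives $j'_\infty$ never vanish.

Linearize around the path $V\equiv v_*$, $j\equiv j_\infty(v_*)$. A perturbation $\phi$ of $V$ produces at time $1$
$$\delta j=\theta_jj'_\infty\int_0^1e^{-\theta_j(1-s)}\phi(s)\,ds,\qquad\delta Z=-F'_\infty\int_0^1\phi+\sum_j\frac{\partial_jF}{\theta_j}\,\delta j .$$
Together with $\phi(1)$, these are five linearly independent functionals. Choose five orthonormal Cameron-Martin directions on which they form an invertible matrix. Write Brownian motion as a Gaussian combination of these directions plus an independent remainder.

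The remainder is uniformly small with positive probability. By the inverse function theorem with parameters, the law of $(V,n,m,h,Z-\int_0^1A)$ at time $1$ then dominates a multiple of Lebesgue measure on a fixed ball.

This holds for all starts in a small neighbourhood of $V=v_*$, $j=j_\infty(v_*)$, $Z=0$, and along paths with $m<h$. Let $O$ be this neighbourhood, with the detector ready. This proves d), with a law $\nu$ which depends on the input only through a shift in $Z$.

3) *Steering.* Direct evaluation gives
$$m_\infty(10)<0.16,\qquad h_\infty(10)>0.26,\qquad F_\infty(10)>26 .$$
As $m_\infty$ increases and $h_\infty$ decreases, the region $\{m<\frac15<h\}$ is invariant while $V\le10$.

Move $V$ in unit time to a level $v\in[v_*,10]$ and hold it there. Then move it to $v_*$, and hold it for a fixed time, long enough for the gating variables to settle. If the total duration is $t$, then
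$$Z_t=Z_0+\int_0^tA-tF_\infty(v)+O(1).$$
For large $t$, this is positive at $v=v_*$ and negative at $v=10$. Some intermediate $v$ gives $Z_t=0$, so the path ends in $O$. If it starts in $O$, it has no spike.

Uniform neighbourhoods of these paths have positive $Q$-probability. The initial state, the duration and $\int A$ range over a compact set, so the lower bound is uniform. This proves a) and b).

For e), begin with a steep ramp to $V=50$. There $m$ increases and $h$ decreases until they cross transversally. Return by a steep ramp to $v_*$, where they cross back transversally. Wait until $m<\frac15<h$, and continue as above. All nearby paths have exactly one spike.

Raising $V$ before the spike strictly increases $m-h$ to first order. So the spike time is a $C^1$ function of one Gaussian coordinate, with nonzero derivative. Conditioning on the remainder and using compactness gives e).

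4) *Variance.* Since $N_T$ is bounded, a) gives an integer $i$ with $Q(N_T=i,\ \xi_T\in O)\ge c$. Continue by b) or by e), and then by d). On each of the events $\{N_{2T+1}=i\}$ and $\{N_{2T+1}=i+1\}$, the $Q$-law of the endpoint dominates the same measure $c\nu$.

Any measurable set $B$, or its complement, has $\nu$-measure at least $\frac12$. By (8.1),
$$P(N_{2T+1}=i,\ \xi_{2T+1}\in B)+P(N_{2T+1}=i+1,\ \xi_{2T+1}\notin B)\ge c .$$
Thus the smaller of the conditional probabilities of the two counts, given the endpoint, has expectation at least $c$. The conditional variance is at least half this minimum. This proves c). ∎

*Proof of Proposition 2.3.* For large $T$, the kernel over time $T+1$ satisfies $E|\xi_{T+1}|\le\frac12|\xi_0|+C$. By Lemma 2.2 a) and d), it has a common minorizing measure on $\{|\xi|\le R\}$, where we may take $R>4C$. These are the hypotheses of Harris' theorem in the form of [6], which gives the exponential bound.

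Let $r(\vartheta)$ be the stationary mean of $N_1$. Summing the exponential bound over unit intervals gives the estimate on $EN_t$. Lemma 2.2 e) gives $r(\vartheta)>0$.

For $\vartheta<0$, the stationary process satisfies
$$Z_t\le\frac\vartheta{156.3}+C\int_{-\infty}^te^{-0.3(t-s)}(1+|X_s|)\,ds,$$
with $C$ independent of $\vartheta$. So $\sup_{[-1,1]}V\to-\infty$ in probability as $\vartheta\to-\infty$. Then $m<h$ on $[0,1]$ with probability tending to one. As $N_1$ is bounded, $r(\vartheta)\to0$. ∎

*Proof of Lemma 6.1.* Take two admissible copies. By Proposition 2.3, we can couple their states $\xi$ within time $1$, with probability tending to one. They then have the same spikes, and after a further time $4\log(1/\varepsilon)$ their outputs differ by at most $\varepsilon^2$.

With probability at least $c$, the common state next enters $O$. Apply Lemma 2.2 e) and then d). On the resulting component, the final state has law $\nu$, independently of a spike time $s$ which is uniform on an interval of length $\alpha$. In fast time, the final output is $e^{-\varepsilon(T+1)}(U+e^{\varepsilon s})$.

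The variable $e^{\varepsilon s}$ has a density at least $c/\varepsilon$ on an interval of length $c\varepsilon$. A shift by $\varepsilon^2$ therefore leaves an overlap of at least $c$.

So the two copies can be made to agree within time $5\log(1/\varepsilon)$, with probability at least $c$. Repeat this attempt up to time $\varepsilon^{-3}$, with one copy started from $\Pi_z$. Both the loss of admissibility and the failure of all attempts have negligible probability. ∎
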